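\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\KK{\mathbb{K}}
\def\EE{\mathbb{E}}
\def\one{\mathbf{1}}
\numberwithin{equation}{section}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dir}{dir}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Ex}[Thm]{Example}

\title{On an exponential lower bound for nonbipartite matching
by matroid intersection and deg-Det computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether weighted nonbipartite matching can be expressed
by weighted matroid intersection, or by the degree of the noncommutative
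determinant of a symbolic matrix.
We prove that, for the complete graph on $2n$ vertices, every such formulation
whose weights are linear forms in the edge weights has size $2^{\Omega(n)}$.
This holds for all matroids and polymatroids, and over every field.
Since the ordinary determinant gives a formulation of order $2n$,
it separates $\deg\det$ from $\deg\Det$ exponentially.
The bound extends to circuits of any depth in which the optimal values
of some instances serve as the weights of others.
Moreover, a circuit of subexponential size that never exceeds the optimum
attains it on only an exponentially small fraction of random instances.
The proof rests on a form of Frank's weight splitting that holds
on every face of the polytope of a noncommutative determinant.
\end{abstract}

\section{Introduction}

Bipartite matching has two classical tractable generalizations,
matroid intersection and nonbipartite matching.
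For linear matroids, both can be written by means of a symbolic matrix
\[
A[z]=\sum_{i=1}^m A_i x_i t^{z_i},
\]
where $A_1,\ldots,A_m$ are $N\times N$ matrices over a field
and $z$ is an integer weight.
If every $A_i$ has rank one, then $\deg_t\det A[z]$ is the maximum weight of
a common base of two linear matroids.
For the Tutte matrix of a graph, it is twice the maximum weight of a perfect matching.

When the variables $x_i$ do not commute, the determinant is replaced by
the Dieudonn\'e determinant $\Det$.
Hirai~\cite{Hirai19} gave a duality theorem for $\deg_t\Det$
and a general algorithm, {\bf Deg-Det},
which specializes to the greedy algorithm and the Hungarian method.
Furue and Hirai~\cite{FH} showed that, in the rank-one case,
it becomes a variant of Frank's weight splitting algorithm~\cite{Frank81}.
It is now known that $\deg_t\Det A[z]$ is computable in polynomial time
for arbitrary $A_i$~\cite{HI,HIOS}.

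The natural next candidate is Edmonds' weighted matching problem~\cite{Edmonds65}.
The Tutte matrix does not serve, since its $\deg_t\Det$ describes
fractional matchings~\cite{HIOS}.
This leaves two questions.
(i) Is there some other small symbolic matrix, or some pair of matroids
on a larger ground set, that formulates weighted matching?
(ii) If not, can one succeed by solving many such instances,
feeding the optimal values of some into the weights of others?

We answer both questions in the negative. Let $K_{2n}$ be the complete graph.
\begin{itemize}
\item Any formulation of the maximum weight of a perfect matching of $K_{2n}$
as $\deg_t\Det A[z]$, with each $z_i$ a linear form in the edge weights,
has $N+m=2^{\Omega(n)}$.
Any matroid or polymatroid intersection polytope that projects onto the perfect
matching polytope has $2^{\Omega(n)}$ coordinates (Corollary~\ref{cor:exact}).

\item The same bound holds for circuits of arbitrary depth whose gates are
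maxima, nonnegative linear combinations, weighted polymatroid intersections,
and $\deg_t\Det$.
In fact there is $\gamma>0$ such that a circuit of size $2^{\gamma n}$
that never exceeds the optimum can attain it for
at most a $2^{-\gamma n}$ fraction of the perfect matchings (Theorem~\ref{thm:main}).
Up to the value of $\gamma$, nothing in this model improves on
guessing a bipartition of the vertices.

\item For integral circuits, even approximation within a certain constant factor
requires size $2^{\Omega(n)}$ (Corollary~\ref{cor:approx}).
\end{itemize}
These bounds are unconditional.
The matroids need not be representable or efficiently computable,
the field may vary from gate to gate, and no symmetry is assumed.
The restriction lies in the treatment of weights:
they enter through arbitrary linear forms, but computed values are never subtracted.

Our starting point is the observation in~\cite{FH} that the dual variables of
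{\bf Deg-Det} amount to a change of basis and two exponent vectors,
and that these vectors form a weight splitting.
We show that, for arbitrary $A_i$, each face of the associated polytope
has one graph on which the exponent vectors of \emph{all} weights maximized on that face
are potentials.
Potentials take few values.
We then show that nested blossom inequalities force exponentially many.

\paragraph{Related work.}
The closest result is the theorem of Rothvoss~\cite{Rothvoss17} that every linear
extended formulation of the perfect matching polytope has exponential size,
which answered a question of Yannakakis~\cite{Yannakakis}.
A semidefinite counterpart has recently been announced~\cite{OpenAI}.
Rothvoss's theorem covers exact computation by circuits
whose gates have small linear programs, such as network flows.
It does not cover our gates, because a single matroid polytope can already need
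an exponential linear program~\cite{Rothvoss13}; see~\cite{Explicit} for explicit hard matroids.
Our proof uses no extension complexity bound.

With maxima and sums as the only gates, our circuits are tropical circuits.
These need exponential size even for bipartite matching,
by Jerrum and Snir~\cite{JS}.
See Hertrich and Stargalla~\cite{HS} for scalar gates,
and Fiorini and Pashkovich~\cite{FP} for uncapacitated flow formulations.
In our model bipartite matching is one gate.
We do borrow from such arguments the device of stopping a computation
at a balanced point.
Fekete, Firla, and Spille~\cite{FFS} studied matchings as intersections
of matroids on the edge set itself, without auxiliary elements.
Hirai~\cite{Hirai26} bounded the gap between the commutative
and noncommutative polytopes of one and the same matrix.

Lemma~\ref{lem:KLR} is a counting form of an argument of
Kane, Lovett, and Rao~\cite{KLR}.
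Lemma~\ref{lem:extend} is in the spirit of the disambiguation of
partial concept classes~\cite{AHHM}.

\paragraph{Organization.}
Section~\ref{sec:pre} recalls the duality theorem for $\deg_t\Det$
and prepares two combinatorial tools.
Section~\ref{sec:lower} establishes weight splitting on faces,
defines the circuits, proves the lower bound, and derives its consequences.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
Let $[m]:=\{1,\ldots,m\}$. We write $\one_X$ for the characteristic vector of $X$,
and $y(X):=\sum_{e\in X}y_e$.
The support function of a polytope $Q$ is $h_Q(z):=\max_{u\in Q}\ip{z}{u}$.
All polytopes and faces are nonempty.
For a face $F$, let $\dir F$ be the linear span of $F-F$,
let $\supp F$ be the set of coordinates that are not identically zero on $F$,
and let $C(F)$ be the cone of weights $z$ for which every point of $F$ is optimal in $Q$.
The cone $C(F)$ has nonempty interior in $(\dir F)^\perp$.

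Let $E$ be the edge set of $K_{2n}$, and let $\delta(S)$ be the set of edges
with exactly one end in $S$.
Let $P\subseteq\RR^E$ be the convex hull of all matchings,
so that $\nu(c):=h_P(c)$ is the maximum weight of a matching.
The perfect matchings span a face of $P$.
A perfect matching $M'$ is a \emph{$k$-neighbor} of a perfect matching $M$
if $M\triangle M'$ is a single cycle with $2k$ edges.
In this case $M,M'$ are the only perfect matchings in $M\cup M'$,
and hence span an edge of $P$.

\begin{Lem}\label{lem:generic}
Let $F$ be a face of $P$, and let $X\subseteq\RR^E$ be finite.
Suppose that, for each $c\in C(F)$, the form $\ip{c}{\cdot}$ takes at most $R$ values on $X$.
If linear forms $\phi_1,\ldots,\phi_p$ are constant on $F$,
then the map $(\phi_1,\ldots,\phi_p)$ takes at most $R$ values on $X$.
\end{Lem}
\begin{proof}
Choose $c\in C(F)$ with $\ip{c}{x-x'}\ne0$ for all $x,x'\in X$ such that $x-x'\notin\dir F$.
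This shows that $X$ meets at most $R$ cosets of $\dir F$.
Each $\phi_i$ is constant on each coset.
\end{proof}

\subsection{Duality for deg-Det}
Let $\KK$ be any field and $A_1,\ldots,A_m\in\KK^{N\times N}$.
We assume throughout that $\sum_iA_ix_i$ is nonsingular over the free skew field;
otherwise $\deg_t\Det A[z]=-\infty$ for all $z$.
For $z\in\RR^m$, consider the problem
\[
\begin{array}{lll}
({\rm D}_z) & \mbox{Min.} & \sum_k p_k+\sum_l q_l\\[2pt]
& \mbox{s.t.} & p_k+q_l\ge z_i\quad\mbox{whenever }\xi_k^\top A_i\eta_l\ne0,\\[2pt]
&& p,q\in\RR^N,\quad (\xi_k),(\eta_l)\mbox{: bases of }\KK^N.
\end{array}
\]
The following is all that we use about Dieudonn\'e determinants.

\begin{Thm}[\cite{HI,HIOS}]\label{thm:duality}
There is an integral polytope $Q(A)\subseteq\RR^m_{\ge0}$, the \emph{nc-Newton polytope},
such that, for every $z\in\ZZ^m$, both $h_{Q(A)}(z)$ and the optimal value of $({\rm D}_z)$
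are equal to $\deg_t\Det A[z]$.
\end{Thm}

The version for subdeterminants, which has $p,q\ge0$, is restated in
\cite[Section 2.3]{Hirai26}; adding a large constant to every $z_i$ gives the form above.
For fixed bases, $({\rm D}_z)$ is the dual of an assignment problem,
so for integer $z$ it does not matter whether $p,q$ are required to be integral.
Only finitely many assignment problems arise as the bases vary.
Hence the minimum is attained, and it is continuous and positively homogeneous in $z$.
It therefore equals $h_{Q(A)}(z)$ for all real $z$.

\subsection{Extending partial functions}

\begin{Lem}\label{lem:extend}
Let ${\cal H}$ be a family of real-valued partial functions on $E$,
each undefined at exactly $k\le|E|/2$ points.
Suppose that, for every $Y\subseteq E$, the members defined on all of $Y$
have at most $R$ distinct restrictions to $Y$.
Then, for every $0<\theta\le1$, there is ${\cal O}\subseteq\RR^E$ with
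\[
|{\cal O}|\le 1+4^{\theta k}R^{1+1/\theta}(|E|+\ln R)
\]
such that each member of ${\cal H}$ is a restriction of a vector in ${\cal O}$.
In particular, if $k=O(n)$ and $R=2^{o(n)}$, then one can take $|{\cal O}|=2^{o(n)}$.
\end{Lem}
\begin{proof}
We have $|{\cal H}|\le R2^{|E|}$, and the hypothesis passes to subfamilies.
By greedy covering, it suffices to find one vector that extends
at least a $4^{-\theta k}R^{-1-1/\theta}$ fraction of ${\cal H}$.

Let $d:=|E|-k$ and $r:=\lceil\theta|E|\rceil$.
Choose $f\in{\cal H}$ uniformly, choose $e_1,\ldots,e_r$ independently and uniformly
from the domain of $f$, and put $b_j:=f(e_j)$.
By hypothesis, the conditional entropy satisfies
$H(b_1,\ldots,b_r\mid e_1,\ldots,e_r)\le\log R$.
Put $\sigma:=(e_j,b_j)_{j<r}$.
Since conditioning does not increase entropy, symmetry shows that each of the $r$ terms
in the chain rule is at least $H(b_r\mid\sigma,e_r)$. Thus
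\[
H(b_r\mid\sigma,e_r)\le(\log R)/r .
\]
For each possible $\sigma$, form a random vector $o\in\RR^E$ with independent coordinates,
where $o_e$ has the law of $b_r$ given $\sigma$ and $e_r=e$.
(Put $o_e:=0$ if this event is impossible.)
Let $w_\sigma(f)$ be the probability that $o$ extends $f$.
Given $f$ and $\sigma$, the point $e_r$ is uniform in the domain of $f$. Therefore
\[
\EE[-\log w_\sigma(f)]=d\,H(b_r\mid\sigma,e_r)\le(\log R)/\theta,
\]
and Jensen's inequality gives $\EE[w_\sigma(f)]\ge R^{-1/\theta}$.

Each pair $(f,\sigma)$ has probability at most $|{\cal H}|^{-1}d^{-(r-1)}$,
and $\sigma$ has at most $R|E|^{r-1}$ possible values. So some $\sigma$ satisfies
\[
\frac1{|{\cal H}|}\sum_{f\in{\cal H}}w_\sigma(f)
\ge R^{-1-1/\theta}\Bigl(1-\frac k{|E|}\Bigr)^{r-1}
\ge R^{-1-1/\theta}4^{-\theta k},
\]
where we used $1-x\ge4^{-x}$ for $0\le x\le1/2$.
Some outcome of $o$ is the required vector.
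The last assertion follows because $\theta$ is arbitrary.
\end{proof}

\subsection{Dense sets of perfect matchings}
The next proof is that of \cite[Proposition 3.1]{KLR},
arranged so as to count the cycles that it finds.

\begin{Lem}\label{lem:KLR}
Let $r$ be odd, and let ${\cal A}$ be a set of at least $\rho\, r!>0$ permutations of $[r]$.
There are $k\ge r-15\log_2(2/\rho)$ and $\sigma\in{\cal A}$ such that
$\sigma^{-1}\sigma'$ is a $k$-cycle for at least $\frac\rho2(k-1)!$ members $\sigma'\in{\cal A}$.
\end{Lem}
\begin{proof}
Keep only the members of ${\cal A}$ of the more frequent sign.
For a partial injection defined on $2j<r$ points, let $\rho'$ be the fraction
of its extensions to permutations that lie in ${\cal A}$.
Choose the partial injection, over all $j\ge0$, to maximize $\rho'\,1.1^{-j}$.
Then $1\ge\rho'\ge1.1^j\rho/2$, so $k:=r-2j$ obeys the stated bound.
The extensions in ${\cal A}$ may be viewed as a set ${\cal B}$ of at least
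$\frac\rho2k!$ permutations of $[k]$, all of the same sign.

Choose $\sigma,\sigma'\in{\cal B}$ independently and uniformly,
and put $\tau:=\sigma^{-1}\sigma'$.
It suffices to show that $\tau$ is a $k$-cycle with probability at least $1/k$.
We may assume $k\ge3$.
Let $0<2i<k$. By maximality, $\sigma'$ takes prescribed values on $2i$ prescribed points
with probability at most $1.1^i(k-2i)!/k!$.
Hence the permutation character on injective $2i$-tuples has expectation
at most $1.1^i$ at $\tau$.

Every irreducible character $\chi$ satisfies
$\EE\chi(\tau)=\mathop{\rm tr}(B^\top B)\ge0$,
where $B$ is the average of the corresponding orthogonal representation over ${\cal B}$.
Let $\chi_i$ be the character of the hook $(k-i,1^i)$.
By Young's rule, the above permutation character contains $\chi_0$ once
and $\chi_i$ exactly $\binom{2i}{i}\ge2^i$ times. Therefore
\[
\sum_{i=1}^{(k-1)/2}\EE\chi_i(\tau)\le\sum_{i\ge1}\frac{1.1^i-1}{2^i}=\frac29 .
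\]
Since $\tau$ is even, $\chi_{k-1-i}(\tau)=\chi_i(\tau)$.
By the Murnaghan--Nakayama rule, the indicator of $k$-cycles is
$\frac1k\sum_{i=0}^{k-1}(-1)^i\chi_i$.
As $k$ is odd, its expectation is at least $(2-4/9)/k$.
\end{proof}

\begin{Lem}\label{lem:rich}
Suppose that, along a sequence of values of $n$, a set ${\cal S}$ contains
a $2^{-o(n)}$ fraction of the perfect matchings of $K_{2n}$.
Then there are $M\in{\cal S}$ and $k\in[0.49n,0.5n]$ such that ${\cal S}$ contains
a $2^{-o(n)}$ fraction of the $k$-neighbors of $M$.
\end{Lem}
\begin{proof}
Let $\rho$ be the density of ${\cal S}$, and let $r$ be the largest odd integer at most $n/2$.
Let $\beta$ be the maximum, over $M\in{\cal S}$ and $k\in[0.49n,r]$,
of the fraction of $k$-neighbors of $M$ that lie in ${\cal S}$.

A \emph{frame} consists of $n-r$ disjoint edges and a complete bipartite graph $K_{r,r}$
on the remaining vertices. Its perfect matchings correspond to permutations of $[r]$.
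Choose a uniform frame, and then a uniform perfect matching $M$ in it.
Then $M$ is uniform among all perfect matchings.
Given $M$, a uniform $k$-neighbor inside the frame is uniform among all $k$-neighbors,
since the stabilizer of $M$ acts transitively on them.

Call $M\in{\cal S}$ \emph{poor} in a frame containing it if, for every $k\in[0.49n,r]$,
at most a $2n\beta$ fraction of its $k$-neighbors in the frame lie in ${\cal S}$.
By Markov's inequality and a union bound, each $M\in{\cal S}$ is poor
in at least half of its frames.
So in some frame the poor members of ${\cal S}$ have density at least $\rho/2$.
Apply Lemma~\ref{lem:KLR} to them.
Since there are $\binom rk(k-1)!$ cycles of length $k$ on $[r]$, we obtain $k=r-o(n)$ with
$2n\beta\ge\frac\rho4\binom rk^{-1}=2^{-o(n)}$.
\end{proof}

\section{Lower bound}\label{sec:lower}

Section~\ref{subsec:split} isolates the property shared by matroid intersection
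and $\deg_t\Det$, and Section~\ref{subsec:circuit} carries it through circuits.
The main theorem is proved in Section~\ref{subsec:analysis}
and applied in Section~\ref{subsec:relation}.

\subsection{Weight splitting on faces}\label{subsec:split}
Consider a digraph whose arcs have labels in $[m]$.
A \emph{walk} may traverse arcs in either direction.
Its \emph{vector} $d\in\ZZ^m$ has as $d_i$ the number of forward traversals
of arcs labelled $i$ minus the number of backward traversals.

\begin{Def}\label{def:split}
Let $N\ge1$. A polytope $Q\subseteq\RR^m_{\ge0}$ is \emph{$N$-split} if there are
a set $T(z)$ of at most $2N$ reals for each $z\in\RR^m$,
and a finite digraph $G_F$ with labels in $\supp F$ for each face $F$, such that:
\begin{itemize}
\item[(S1)] The vectors of the closed walks of $G_F$ span $\dir F$.
\item[(S2)] For each $z\in C(F)$ there is a map $\tau$ from the nodes of $G_F$ to $T(z)$
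with $\tau(\mathrm{head})-\tau(\mathrm{tail})=z_i$ on every arc labelled $i$.
\end{itemize}
\end{Def}

It is essential that $T(z)$ does not depend on $F$, and that $G_F$ does not depend on $z$.
For matroid intersection, the property comes directly from Frank's weight splitting.

\begin{Prop}\label{prop:matroid}
Let $B_1,B_2\subseteq\RR^m_{\ge0}$ be base polytopes of polymatroids with a common point.
Then $Q=B_1\cap B_2$ is $m$-split.
\end{Prop}
\begin{proof}
By LP duality, we can fix for each $z$ a splitting $z=z^1+z^2$ with
$h_Q(z)=h_{B_1}(z^1)+h_{B_2}(z^2)$. Put $T(z):=\{-z^1_i,\,z^2_i\mid i\in[m]\}$.

Let $u$ be a relative interior point of a face $F$ of $Q$.
For $j=1,2$, let $F_j$ be the face of $B_j$ having $u$ in its relative interior.
Then $\dir F=\dir F_1\cap\dir F_2$.
Every edge of a base polytope is parallel to a difference of two unit vectors.
Hence there is a partition $\Pi_j$ of $[m]$ with
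$\dir F_j=\{d\mid d(X)=0\mbox{ for all }X\in\Pi_j\}$.
The node set of $G_F$ is the disjoint union of $\Pi_1$ and $\Pi_2$.
For each $i\in\supp F$, draw an arc labelled $i$ from the block of $\Pi_1$
containing $i$ to the block of $\Pi_2$ containing $i$.
The cycle space of this digraph is $\dir F$, which is (S1).

If $z\in C(F)$, then $u$ maximizes $z^j$ over $B_j$.
So $z^j\perp\dir F_j$, that is, $z^j$ is constant on each block of $\Pi_j$.
Taking $\tau=-z^1$ on $\Pi_1$ and $\tau=z^2$ on $\Pi_2$ gives (S2).
\end{proof}

For $\deg_t\Det$, the optimal bases in $({\rm D}_z)$ vary with $z$,
and a graph read off from one solution need not fit another.
An extremal choice removes this difficulty.

\begin{Prop}\label{prop:Det}
For $N\times N$ matrices $A_1,\ldots,A_m$ over any field, $Q(A)$ is $N$-split.
\end{Prop}
\begin{proof}
Write $h:=h_{Q(A)}$.
For each $z$, fix an optimal solution of $({\rm D}_z)$, and put
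$T(z):=\{-p_k,\,q_k\mid k\in[N]\}$.

A solution determines two chains of subspaces
\[
U_\lambda:=\mathop{\rm span}\{\xi_k\mid p_k\le\lambda\},\qquad
V_\mu:=\mathop{\rm span}\{\eta_l\mid q_l\le\mu\}.
\]
It is feasible exactly when the bilinear form $A_i$ vanishes on $U_\lambda\times V_\mu$
for all $\lambda+\mu<z_i$. Its value also depends only on the chains.
So we may pass to any other bases adapted to the chains.
Two chains of subspaces always have a common adapted basis.
Hence any two solutions, even for different weights, can be written in the same bases.

The \emph{tight graph} of a feasible solution has a left node for each distinct value of $p$
and a right node for each distinct value of $q$.
It has one arc labelled $i$ from the left node $\lambda$ to the right node $\mu$
if $\lambda+\mu=z_i$ and $A_i$ does not vanish on $U_\lambda\times V_\mu$.
It does not depend on the adapted bases.
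Call $(k,l,i)$ a \emph{tight triple} if $\xi_k^\top A_i\eta_l\ne0$ and $p_k+q_l=z_i$.
By feasibility, in any adapted bases the arcs are exactly
the images $(p_k,q_l,i)$ of the tight triples.

Fix a face $F$. Choose $z^*\in C(F)$ with $\ip{z^*}{d}\ne0$ for all
$d\in\ZZ^m\setminus\dir F$; this only excludes countably many
proper subspaces of $(\dir F)^\perp$.
Among the optimal solutions for $z^*$, choose $(p^*,q^*)$ whose tight graph has
the most nodes and, subject to this, the fewest arcs.
Let $G_F$ be this graph. Below, tight triples refer to this solution.

\emph{Proof of (S1).}
The vector $d$ of a closed walk has $\ip{z^*}{d}=0$, so $d\in\dir F$.
Conversely, let $y$ be orthogonal to all such vectors.
Then $y$ has a potential on $G_F$.
That is, there are $p^\circ,q^\circ\in\RR^N$, constant on the level sets of $p^*,q^*$
respectively, with $p^\circ_k+q^\circ_l=y_i$ for every tight triple.
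For small $\epsilon$ of either sign,
$(p^*+\epsilon p^\circ,q^*+\epsilon q^\circ)$ is feasible for $z^*+\epsilon y$.
Its value is thus at least $\ip{z^*+\epsilon y}{u}=h(z^*)+\epsilon\ip yu$ for each $u\in F$.
Using both signs, we obtain
\begin{equation}\label{eqn:value}
\sum_kp^\circ_k+\sum_lq^\circ_l=\ip yu\qquad(u\in F).
\end{equation}
Hence $y\perp\dir F$, which proves (S1).

\emph{Proof of (S2).}
Let $z\in C(F)$, and let $(p,q)$ be \emph{any} optimal solution for $z$,
written in the same bases as $(p^*,q^*)$.
Since $z\perp\dir F$, we can take $(p^\circ,q^\circ)$ as above for $y=z$.
By (\ref{eqn:value}), its value is $h(z)$, which is the value of $(p,q)$.
For small $\epsilon>0$, consider
\[
(p',q'):=(p^*,q^*)+\epsilon\,(p-p^\circ,\;q-q^\circ).
\]
On a tight triple we have $p_k+q_l\ge z_i=p_k^\circ+q_l^\circ$,
and all other constraints remain strict.
So $(p',q')$ is feasible and optimal for $z^*$.
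Distinct values of $p^*$ or $q^*$ remain distinct.
By the maximality of the number of nodes, no level set is split.
Hence $p$ and $q$ are constant on the level sets of $p^*$ and $q^*$.
The new tight graph has the same nodes as $G_F$,
and keeps exactly the arcs with $p_k+q_l=z_i$.
By the minimality of the number of arcs,
\begin{equation}\label{eqn:alltight}
p_k+q_l=z_i\quad\mbox{for every tight triple }(k,l,i).
\end{equation}
Apply this to the solution defining $T(z)$, and take $\tau=-p$ on the left
and $\tau=q$ on the right. This gives (S2).

Finally, let $i\notin\supp F$.
Since $Q(A)\subseteq\RR^m_{\ge0}$, the weight $z=z^*-\one_{\{i\}}$ lies in $C(F)$
and has $(p^*,q^*)$ as an optimal solution.
An arc labelled $i$ would give $z_i^*=z_i^*-1$ by (\ref{eqn:alltight}).
So all labels lie in $\supp F$.
\end{proof}

\subsection{Circuit description}\label{subsec:circuit}

\begin{Def}
A \emph{splitting circuit} is a finite acyclic network with a designated output node.
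Each node $g$ computes a function $g(c)$ of $c\in\RR^E$.
\begin{itemize}
\item An \emph{input} computes $\ip c{\pi^g}$ for an arbitrary fixed vector $\pi^g\in\RR^E$.
\item A \emph{gate} has a list of children $g_1,\ldots,g_m$ and
an $N_g$-split polytope $Q_g\subseteq\RR^m_{\ge0}$.
It computes $h_{Q_g}(z^g(c))$, where $z^g(c):=(g_1(c),\ldots,g_m(c))$.
\end{itemize}
The \emph{size} $s$ is the number of inputs plus $\sum_gN_g$.
The function computed at the output is denoted by $h$.
\end{Def}

By Propositions~\ref{prop:matroid} and~\ref{prop:Det},
weighted polymatroid intersection and $\deg_t\Det$ are gates.
A maximum is the $\deg_t\Det$ gate with $N=1$ and all $A_i=1$.
A nonnegative linear combination is the gate whose polytope is a single point,
which is $1$-split. Wires are not counted in the size.

The circuit is \emph{sound} if $h(c)\le\nu(c)$ for all $c\in\RR^E$.
It \emph{solves} a perfect matching $M$ if $h(c)=\nu(c)$ for at least one $c$
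whose unique maximum weight matching is $M$.

\begin{Thm}\label{thm:main}
There is a constant $\gamma>0$ such that, for all sufficiently large $n$,
a sound splitting circuit of size at most $2^{\gamma n}$ solves
at most a $2^{-\gamma n}$ fraction of the perfect matchings of $K_{2n}$.
\end{Thm}

We first record how a sound circuit produces a matching.
A \emph{selection} picks a point $u^g\in Q_g$ for every gate.
It defines vectors $\pi^g:=\sum_iu^g_i\pi^{g_i}$ recursively.
Since $u^g\ge0$, induction gives
\begin{equation}\label{eqn:selection}
g(c)\ge\ip{z^g(c)}{u^g}\ge\ip c{\pi^g}.
\end{equation}
Equality holds at all gates if each $u^g$ is an optimal vertex for $z^g(c)$.
By soundness, the output vector of every selection lies in $P$.
Hence, for each solved $M$, we can fix a selection $(u_M^g)$
whose output vector is $\one_M$. Denote its vectors by $\pi_M^g$.

Call $g_i$ an \emph{$M$-child} of $g$ if $(u^g_M)_i>0$.
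The \emph{$M$-descendants} of $g$ are the nodes reached from $g$
by one or more steps to an $M$-child.
The output and its $M$-descendants are \emph{$M$-active}.

\begin{Lem}\label{lem:active}
Let $M$ be solved, and let $c(M)=\nu(c)$.
Then $g(c)=\ip c{\pi^g_M}$ for every $M$-active node $g$.
If such a node is a gate, then $u_M^g$ maximizes $z^g(c)$ over $Q_g$.
\end{Lem}
\begin{proof}
At the output, $c(M)\le h(c)\le\nu(c)=c(M)$.
Equality throughout (\ref{eqn:selection}) at a gate gives the optimality of $u^g_M$
and forces equality at each $M$-child.
\end{proof}

Let $T_g(\cdot)$ be the sets of Definition~\ref{def:split} for $Q_g$, and put
\[
D(c):=\bigcup_{g:\ \mathrm{gate}}\bigl(T_g(z^g(c))-T_g(z^g(c))\bigr).
\]
Then $|D(c)|\le R:=4s^2$ for every $c$.

\begin{Lem}\label{lem:walk}
Let $M$ and a neighbor $M'$ of $M$ be solved.
Let $g^*$ be a node that is active for both, with $\pi_M^{g^*}\ne\pi_{M'}^{g^*}$.
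Then there is a sequence
\[
0=a_0,\ a_1,\ \ldots,\ a_\ell=\lambda(\one_{M'}-\one_M)
\]
in $\RR^E$, with $\lambda>0$, having the following properties.
\begin{itemize}
\item[{\rm(1)}] Each $a_{j+1}-a_j$ is $\pm\pi_M^g$ for an $M$-descendant $g$ of $g^*$,
or $\pm\pi_{M'}^g$ for an $M'$-descendant $g$ of $g^*$.
\item[{\rm(2)}] If $c(M)=c(M')=\nu(c)$, then $\ip c{a_j}\in D(c)$ for all $j$.
\end{itemize}
\end{Lem}
\begin{proof}
Start at $g^*$. As long as possible, move to a node that is both an $M$-child
and an $M'$-child and at which $\pi_M$ and $\pi_{M'}$ differ.
The two vectors agree at inputs, so we stop at a gate $g$.
Put $u:=u^g_M$ and $u':=u^g_{M'}$, and let $F$ be the smallest face of $Q_g$
containing both. Then $\supp F=\supp u\cup\supp u'$.

Put $\rho_i:=\pi_M^{g_i}$ if $u_i>0$, and $\rho_i:=\pi_{M'}^{g_i}$ if $u'_i>0$.
By the choice of $g$, the two definitions agree when both apply.
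Let $\rho(d):=\sum_{i\in\supp F}d_i\rho_i$.
Then $\rho(u'-u)=\pi^g_{M'}-\pi^g_M\ne0$.
By (S1), some closed walk of $G_F$ has a vector with nonzero image under $\rho$.
Let $d^0=0,d^1,\ldots,d^\ell$ be the vectors of its initial segments,
and put $a_j:=\rho(d^j)$. This gives (1).

Suppose $c(M)=c(M')=\nu(c)$, and let $z:=z^g(c)$.
By Lemma~\ref{lem:active}, we have $z\in C(F)$ and $z_i=\ip c{\rho_i}$ for $i\in\supp F$.
By (S2), $\ip c{a_j}=\ip z{d^j}$ is the difference of the values of $\tau$
at the two ends of the segment. This gives (2), and also $\ip c{a_\ell}=0$.
The weights $c$ considered here span the orthogonal complement of $\one_{M'}-\one_M$.
So $a_\ell$ is a nonzero multiple of this vector.
Reversing the closed walk if necessary makes the multiple positive.
\end{proof}

\subsection{Analysis}\label{subsec:analysis}
We now prove Theorem~\ref{thm:main}.
If it fails, then along a sequence of values of $n$ there are sound circuits
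of size $s=2^{o(n)}$ that solve a $2^{-o(n)}$ fraction of the perfect matchings.
We work along this sequence, with $n$ large. Note that $R=2^{o(n)}$.
A fraction $2^{-\Omega(n)}$ is called \emph{negligible}.

Steps 1--3 turn the sequences of Lemma~\ref{lem:walk} into processes
that fill in a long alternating cycle a few edges at a time.
Step 4 stops each process halfway.
Step 5 shows that blossom inequalities distinguish too many halfway points.

\paragraph{Step 1: a common node with light descendants.}
Consider the restrictions of the vectors $\pi^g_M$ to $E\setminus M$,
for all solved $M$ and all $M$-active $g$.
For $Y\subseteq E$, let $F_Y$ be the face of $P$ spanned by the perfect matchings
that avoid $Y$, if there are any.
If $c\in C(F_Y)$ and $M\cap Y=\emptyset$, then $\ip c{\pi_M^g}=g(c)$
by Lemma~\ref{lem:active}, and this takes at most $s$ values.
By Lemma~\ref{lem:generic}, these vectors have at most $s$ restrictions to $Y$.
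Lemma~\ref{lem:extend} thus gives a set ${\cal O}_1$ of size $2^{o(n)}$
such that each of our vectors $\pi_M^g$ agrees outside $M$ with a member of ${\cal O}_1$.

Call a vector \emph{light} if it differs from some member of ${\cal O}_1$
in at most $n/100$ coordinates, and \emph{heavy} otherwise.
Two vectors that are this close to the same member differ in at most $n/50$ coordinates.
So $\one_M$ is light for at most $|{\cal O}_1|(2n^2)^{n/50}$ perfect matchings $M$.
This is negligible, since there are at least $n!$ perfect matchings.

For every other solved $M$, the output vector is heavy.
Descending from the output, we find an $M$-active node $g$ such that
$\pi_M^g$ is heavy and $\pi_M^{g'}$ is light for every $M$-descendant $g'$ of $g$.
Choose also $o\in{\cal O}_1$ that agrees with $\pi^g_M$ outside $M$.
By the pigeonhole principle, the same pair $(g^*,o^*)$ is chosen for all $M$
in a set ${\cal S}$ of density $2^{-o(n)}$. For $M\in{\cal S}$, we have
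\[
Z(M):=\supp(\pi_M^{g^*}-o^*)\subseteq M,\qquad|Z(M)|>n/100 .
\]

\paragraph{Step 2: many sequences from one matching.}
By Lemma~\ref{lem:rich}, fix $M\in{\cal S}$ and $k\in[0.49n,0.5n]$ such that
${\cal S}$ contains a $2^{-o(n)}$ fraction of the $k$-neighbors of $M$.
From now on, fractions refer to the set of all $k$-neighbors $M'$ of $M$.
For uniform $M'$, the set $M\setminus M'$ is a uniform $k$-subset of $M$.
Hence $Z(M)\subseteq M'$ holds for a fraction at most $(1-k/n)^{n/100}$,
which is negligible.

Let ${\cal N}$ be the set of $k$-neighbors $M'\in{\cal S}$ with $Z(M)\not\subseteq M'$.
It has density $2^{-o(n)}$.
For $M'\in{\cal N}$ we have $Z(M')\ne Z(M)$, and so $\pi_M^{g^*}\ne\pi_{M'}^{g^*}$.
Fix a sequence $a_0,\ldots,a_\ell$ for $M'$ by Lemma~\ref{lem:walk}.
Each of its steps is a light vector up to sign.
Lemmas~\ref{lem:walk}\,(2) and~\ref{lem:generic} give the following.
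\begin{itemize}
\item[$(*)$] Let $F$ be a face of $P$ containing $\one_M$,
and let $\phi_1,\ldots,\phi_p$ be linear forms that vanish on $F$.
Then $(\phi_1,\ldots,\phi_p)$ takes at most $R$ values on the points of the sequences
of all $M'\in{\cal N}$ with $\one_{M'}\in F$.
\end{itemize}

\paragraph{Step 3: profiles.}
Consider the restrictions of the points $a_j$ to $E\setminus(M\cup M')$,
for all $M'\in{\cal N}$ and all $j$. Each is undefined at $n+k$ points.
By $(*)$ for the faces $F_Y$, they satisfy the hypothesis of Lemma~\ref{lem:extend}.
We obtain a set ${\cal O}_2\ni0$ of size $2^{o(n)}$ and, for each point $a_j$,
an \emph{offset} $o_j\in{\cal O}_2$ that agrees with $a_j$ outside $M\cup M'$.
We take $o_0=o_\ell=0$.

Let the \emph{profile} $f_j$ be the restriction of $a_j-o_j$ to $E\setminus M$. Then
\[
\supp f_j\subseteq M'\setminus M,\qquad f_0=0,\qquad f_\ell=\lambda\one_{M'\setminus M}.
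\]
Write $\bar v$ for the mate of a vertex $v$ in $M$,
and put $\delta'(S):=\delta(S)\setminus M$.
An edge $v\bar v\in M$ is a \emph{jump} of $f_j$ if
$f_j(\delta'(v))\ne f_j(\delta'(\bar v))$.

\begin{Lem}\label{lem:typical}
After deleting a negligible set from ${\cal N}$, the following hold
for all $M'\in{\cal N}$ and all $j$.
\begin{itemize}
\item[{\rm(1)}] $f_j$ and $f_{j+1}$ differ in at most $n/50$ coordinates.
\item[{\rm(2)}] $f_j$ has at most $n/100$ jumps.
\end{itemize}
\end{Lem}
\begin{proof}
(1). Let ${\cal B}$ consist of the restrictions to $E\setminus M$ of the vectors
$\pm o+o'-o''$, with $o\in{\cal O}_1$ and $o',o''\in{\cal O}_2$.
Then $|{\cal B}|=2^{o(n)}$.
Since the steps are light up to sign, $f_{j+1}-f_j$ differs from some $b\in{\cal B}$
in at most $n/100$ coordinates. For this $b$ we have $|\supp b|\le k+n/100\le n$ and
\[
|\supp(f_{j+1}-f_j)|\le|M'\cap\supp b|+n/100 .
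\]
Let $r:=\lceil n/100\rceil$.
Given $M\setminus M'$, there are $2^{k-1}(k-1)!$ choices of $M'$.
At most $2^{k-r-1}(k-r-1)!$ of them contain $r$ prescribed edges of $E\setminus M$,
which is a fraction at most $1/r!$.
So the fraction of $M'$ that contain $r$ edges of $\supp b$,
for some $b\in{\cal B}$ with $|\supp b|\le n$, is at most $|{\cal B}|2^n/r!$.
This is negligible. Deleting these $M'$ gives (1).

(2). The forms $y\mapsto y(\delta'(v))-y(\delta'(\bar v))$ vanish on all perfect matchings.
By $(*)$, they jointly take at most $R$ values on all points $a_j$,
and hence at most $R|{\cal O}_2|$ values on all profiles.
Thus only $2^{o(n)}$ sets $J\subseteq M$ occur as the set of jumps of a profile.
If $J$ occurs for $M'$, then $J\subseteq M\setminus M'$.
For a fixed $J$, this inclusion holds for a fraction at most $(k/n)^{|J|}\le2^{-|J|}$.
So the set of $M'$ having a profile with more than $n/100$ jumps is negligible.
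\end{proof}

The set ${\cal N}$ still has density $2^{-o(n)}$.

\paragraph{Step 4: a balanced point.}
For $M'\in{\cal N}$, take the first $j$ such that $f_j$ has at least $k/2$ positive coordinates.
Call $a_j$, $o_j$, $f_j$ the \emph{chosen} point, offset, and profile of $M'$.
By Lemma~\ref{lem:typical}\,(1), the chosen profile is positive on at least $k/2$ edges
of $M'\setminus M$, and is nonpositive on at least $k/2-n/50\ge0.225n$ of them.

Let $\Omega$ be the set of sequences $v=(v_1,\ldots,v_k)$ of vertices
that lie on distinct edges of $M$.
Such a sequence represents the $k$-neighbor $M'$ whose new edges are
\[
e_i:=\bar v_iv_{i+1}\qquad(i\in[k]),
\]
with indices modulo $k$. Each $k$-neighbor is represented $2k$ times.
Hence the set $\Omega^*$ of sequences representing members of ${\cal N}$ satisfies
\begin{equation}\label{eqn:dense}
|\Omega^*|\ge2^{-o(n)}|\Omega| .
\end{equation}

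Let $v\in\Omega^*$ have chosen profile $f$.
Its \emph{pattern} $\varepsilon\in\{+,-\}^k$ has $\varepsilon_i=+$ if $f(e_i)>0$,
and $\varepsilon_i=-$ otherwise.
If $\varepsilon_{i-1}\ne\varepsilon_i$, then $v_i\bar v_i$ is a jump.
By Lemma~\ref{lem:typical}\,(2), the number of patterns that occur is at most
\begin{equation}\label{eqn:patterns}
2\sum_{j\le n/100}\binom kj\le2(50\mathrm{e})^{n/100}\le2^{n/10}.
\end{equation}

\paragraph{Step 5: blossoms.}

\begin{Lem}\label{lem:blossom}
At most $R\,2^{-n/5}|\Omega|$ sequences in $\Omega^*$ have
a given pattern $\varepsilon$ and a given chosen offset $o$.
\end{Lem}
\begin{proof}
We may assume that $\varepsilon$ occurs.
Call a position $i$ \emph{positive} if $\varepsilon_{i-1}=\varepsilon_i=+$,
and \emph{negative} if $\varepsilon_{i-1}=\varepsilon_i=-$.
There are at least $0.215n$ positions of each kind.
Take $p:=\lceil n/5\rceil$ of each kind.
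Repeatedly pair two of opposite kinds that are consecutive among those not yet paired.
This gives $p$ pairs $i<j$ whose intervals $[i,j]$ are nested or disjoint.
Each pair has $\varepsilon_i\ne\varepsilon_{j-1}$, and in particular $j\ge i+2$.

The \emph{swap} of a pair $(i,j)$ replaces $(v_i,v_j)$ by $(\bar v_j,\bar v_i)$.
The $p$ swaps are commuting involutions, and they partition $\Omega$ into orbits of size $2^p$.
It suffices to show that an orbit contains at most $R$ of the sequences in question.

Fix an orbit and a member $w$ of it. For each pair $(i,j)$, put $x:=\bar w_i$ and
\[
S:=\{x\}\cup\{w_l,\bar w_l\mid i<l<j\},\qquad
\phi_{ij}(y):=y(\delta'(S))-y(\delta'(x)).
\]
The set $S$ is odd, and $x\bar x$ is the only edge of $M$ leaving it.
For the characteristic vector $y$ of any perfect matching,
$y(\delta'(x))=1-y_{x\bar x}$, and therefore
\[
\phi_{ij}(y)=y(\delta(S))-1\ge0 .
\]
So the perfect matchings on which all $\phi_{ij}$ vanish span a face $F$ of $P$.
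It contains $\one_M$.

Let $v$ be in the orbit, and let $y$ be supported on its new edges $e_1,\ldots,e_k$.
As the pairs do not cross, the vertices $v_l,\bar v_l$ with $i<l<j$ form
the set $S\setminus\{x\}$.
If $(i,j)$ is not swapped in passing from $w$ to $v$, then $x=\bar v_i$.
The new edge at $x$ is then $e_i$, and the only new edge leaving $S$ is $e_{j-1}$.
If $(i,j)$ is swapped, then $x=v_j$, and these two edges exchange their roles. Thus
\begin{equation}\label{eqn:sign}
\phi_{ij}(y)=
\begin{cases}
y(e_{j-1})-y(e_i)&\mbox{if $(i,j)$ is not swapped},\\
y(e_i)-y(e_{j-1})&\mbox{if $(i,j)$ is swapped}.
\end{cases}
\end{equation}
The forms $\phi_{ij}$ do not involve the coordinates in $M$.
Taking $y(e_l)=1$ for all $l$, we see that every matching
represented in the orbit lies in $F$.

Now let $v\in\Omega^*$ be in the orbit, with pattern $\varepsilon$, chosen offset $o$,
chosen point $a$, and chosen profile $f$.
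One of $f(e_i)$ and $f(e_{j-1})$ is positive and the other is not,
and $\varepsilon$ tells which.
By (\ref{eqn:sign}), the number $\phi_{ij}(a)-\phi_{ij}(o)=\phi_{ij}(f)$ is nonzero,
and its sign tells whether $(i,j)$ is swapped.
Hence the vector $(\phi_{ij}(a))_{(i,j)}$ determines $v$.
By $(*)$, this vector takes at most $R$ values.
\end{proof}

By (\ref{eqn:patterns}) and Lemma~\ref{lem:blossom},
\[
|\Omega^*|\le2^{n/10}\,|{\cal O}_2|\,R\,2^{-n/5}\,|\Omega|=2^{-n/10+o(n)}|\Omega| .
\]
This contradicts (\ref{eqn:dense}), and Theorem~\ref{thm:main} is proved. \qed

\subsection{Relation to formulations of matching}\label{subsec:relation}
We first answer questions (i) and (ii).

\begin{Cor}\label{cor:exact}
A splitting circuit that computes, for all $c\in\RR^E$, the maximum weight of a matching
or of a perfect matching of $K_{2n}$ has size $2^{\Omega(n)}$.
In particular, suppose that the perfect matching polytope of $K_{2n}$
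is an affine image of a polytope $Q\subseteq\RR^m$.
\begin{itemize}
\item[{\rm(1)}] If $Q$ is the nc-Newton polytope of $N\times N$ matrices over any field,
then $N+m=2^{\Omega(n)}$.
\item[{\rm(2)}] If $Q$ is the common base polytope of two matroids or polymatroids,
then $m=2^{\Omega(n)}$.
\end{itemize}
\end{Cor}
\begin{proof}
Such a circuit is sound and solves every perfect matching, so Theorem~\ref{thm:main} applies.
The image of $Q$ under $u\mapsto\pi_0+\sum_iu_i\pi_i$ has support function
$\ip c{\pi_0}+h_Q(\ip c{\pi_1},\ldots,\ip c{\pi_m})$.
This is a circuit with $m+1$ inputs and two gates.
Use Propositions~\ref{prop:Det} and~\ref{prop:matroid}.
\end{proof}

For the ordinary determinant, the Tutte matrix has $N=2n$ and $m=|E|$.
So making the variables noncommutative can force an exponential increase in size.

\begin{Cor}
Let the edge weights be independent samples from one continuous distribution
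on the positive reals.
For large $n$, a sound splitting circuit of size at most $2^{\gamma n}$
outputs $\nu(c)$ with probability at most $2^{-\gamma n}$.
\end{Cor}
\begin{proof}
Almost surely the maximum weight matching is unique and perfect.
By symmetry it is uniformly distributed.
\end{proof}

Call a circuit \emph{integral} if each input is a single weight $c_e$ or zero,
and each $Q_g$ is an integral polytope.
This allows maxima, sums, and all matroid intersection and $\deg_t\Det$ gates.

\begin{Cor}\label{cor:approx}
There is a constant $\epsilon>0$ such that every integral splitting circuit with
$(1-\epsilon)\nu(c)\le h(c)\le\nu(c)$ for all $c\ge0$ has size $2^{\Omega(n)}$.
\end{Cor}
\begin{proof}
Selections of vertices express $h$ as a maximum of linear forms with
coefficient vectors in $\ZZ^E_{\ge0}$.
The weights $c=\one_{\delta(v)}$ show that these vectors are matchings.
Replace each input $c_e$ by $\max(c_e,0)$, which adds at most $|E|+1$ to the size.
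The new circuit computes $\max_{X\in{\cal X}}c(X)$ for all real $c$,
where ${\cal X}$ is a family of matchings closed under taking subsets.

Let $n':=\lceil(1-\epsilon)n\rceil$.
The weight $c=\one_M$ shows that every perfect matching $M$ contains
a member of ${\cal X}$ of size $n'$.
So ${\cal X}$ contains at least a $\binom n{n'}^{-1}$ fraction of all matchings of size $n'$.
For some set $W$ of $2n'$ vertices, it then contains at least this fraction
of the perfect matchings on $W$.
Set the weights of the edges not inside $W$ to zero.
We obtain a sound circuit for $K_{2n'}$ that solves all of these matchings.
If $\epsilon$ is small enough, then $\binom n{n'}<2^{\gamma n'}$.
By Theorem~\ref{thm:main}, this circuit has size greater than $2^{\gamma n'}$.
\end{proof}

We have not optimized $\gamma$ or $\epsilon$,
and we do not know whether Corollary~\ref{cor:approx} holds without integrality.
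The last example shows that both exponents in Theorem~\ref{thm:main} have the right order.

\begin{Ex}
Split the vertices of $K_{2n}$ into two halves.
The maximum weight of a perfect matching between the halves
is one $\deg_t\Det$ gate with $N=n$ and rank-one coefficients.
This circuit is sound, has size $O(n^2)$, and solves a fraction
\[
\frac{n!}{(2n-1)!!}=2^n\binom{2n}{n}^{-1}\ge2^{-n}
\]
of the perfect matchings.
The maximum over all bipartitions is a circuit of size $2^{O(n)}$
that computes the maximum weight of a perfect matching exactly.
Hence the least size of a splitting circuit for this problem is $2^{\Theta(n)}$.
\end{Ex}

\end{document}
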